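# Informative Path Planning to a Confidence Threshold Is Inapproximable

Claude

*Autonomous unpublished manuscript*

## Abstract

With noiseless sensing, a robot can identify a hidden hypothesis at a travel cost within a polylogarithmic factor of the optimum. Lim, Hsu and Lee extend their algorithm for this task to noisy sensing by stopping once some hypothesis has posterior probability at least γ, and they ask for a treatment of noise with a performance guarantee. We show that this stopping rule admits no useful general guarantee. Fix rational γ ∈ (1/2, 1) and σ ∈ (0, 1), and let N be the input length, with numbers in binary. If readings can be repeated independently at unit cost, approximation within a factor $2^{N^{1-\sigma}}$ is EXP-complete, already with three hypotheses, four observations and a uniform metric. Hence, unconditionally, no deterministic polynomial-time planner attains this factor, while cycling through the locations attains $2^{O(N)}$. If each location can be read only once, the same gap is PSPACE-complete with two hypotheses. With three, it stays so even if the planner may stop at any fixed confidence above 1/2. With many hypotheses, it is NP-hard even without noise.

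## 1 Introduction

A robot with a perfect sensor can finish a search by ruling out every hypothesis but one. A robot with a noisy sensor must usually settle for confidence. The natural rule is to maintain a posterior and stop when one hypothesis reaches a threshold γ, such as 0.99.

Lim, Hsu and Lee (2016) study both versions of *adaptive informative path planning* (IPP). For the noiseless version, their algorithm RAId has a polylogarithmic approximation ratio. For the noisy version they propose Noisy RAId, which uses the threshold rule. It performs well in their experiments, and they leave performance guarantees under noise as one of two main challenges.

This paper shows that no efficient algorithm can extend the guarantee to this rule for general sensors. Table 1 lists the results.

**Table 1.** Complexity of approximation within $2^{N^{1-\sigma}}$. The optimum is measured at a fixed threshold γ ∈ (1/2, 1), and numbers are in binary.

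| Sensing | Hypotheses | Planner's threshold | Complexity |
|---|---|---|---|
| noisy, repeatable | 3 | γ | EXP-complete (Theorem 2) |
| noisy, once per location | 2 | γ | PSPACE-complete (Theorem 3) |
| noisy, once per location | 3 | any fixed γ′ ∈ (1/2, γ] | PSPACE-complete (Theorem 4) |
| noiseless | unbounded | any fixed γ′ ∈ (0, γ] | NP-hard (Theorem 5) |

The first row is the main result. Since P ≠ EXP, it excludes deterministic polynomial-time planners without any unproved assumption. It is nearly tight in the factor, because $2^{O(N)}$ is easy to attain. It is also tight in the number of hypotheses. The hard priors are a constant away from the threshold, and for such priors two hypotheses allow a constant-factor approximation.

The source of hardness is that information can destroy confidence. A badly chosen reading may eliminate the hypothesis that was easy to confirm and leave two that are almost impossible to separate. We use this danger to enforce the rules of a game. The ratio of two posterior probabilities stores the memory of a computation, and each reading performs one step. A reading that breaks the rules risks stranding the robot just short of the threshold.

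Section 2 gives background. Section 3 defines the problem and presents the main construction, which Section 4 analyzes. Section 5 treats locations that can be read only once, and Section 6 treats relaxed thresholds. Section 7 discusses limitations.

## 2 Background

### 2.1 Related Work

For noiseless identification with n locations and m hypotheses, Gupta et al. (2017) give an $O(\log^2 n\log m)$ approximation. They also derive $\Omega(\log^{2-\epsilon}n)$ hardness from the group Steiner bound of Halperin and Krauthgamer (2003). Tan et al. (2023) extend such guarantees to limited adaptivity. Golovin et al. (2010) handle noise by a reduction to equivalence class determination, a goal that further observations cannot undo. Jakkala et al. (2026) prove set-cover hardness for a Gaussian process version of IPP.

The sequential choice of noisy experiments goes back to Chernoff (1959). Wu et al. (2018) give exact and sampling algorithms for reaching a posterior threshold within a finite horizon. Strong hardness results are known for several neighboring problems:

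- state disambiguation (Conitzer and Sandholm, 2003);
- value of information in graphical models (Krause and Guestrin, 2009);
- general adaptive stochastic optimization (Golovin and Krause, 2011);
- POMDPs (Papadimitriou and Tsitsiklis, 1987; Lusena et al., 2001).

These reductions use a growing number of hidden states. Raskin and Sankur (2014) obtain NP-hardness with two hidden environments, using a graph of observable states. In our main construction there are three static hypotheses, and every action is always available. We know of no earlier exponential-factor lower bound in this setting.

Our proofs borrow two ideas from the complexity of games. Games on one binary counter can be EXP-hard, as the countdown games of Jurdziński et al. (2008) show, and challenging a player to run down a counter is a standard device in such reductions. Section 6 adapts Schaefer's (1978) reduction for Geography. Our contribution is to realize such games through Bayesian updating alone.

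### 2.2 Preliminaries on Interactive Proofs

Observations are random rather than adversarial. We therefore need games in which a random opponent catches a cheating player with substantial probability.

**Theorem 1** (Goldwasser et al., 2015; Shamir, 1992). *Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space. Every language in PSPACE has one whose verifier uses polynomial time. Both have perfect completeness and soundness error at most 1/2.*

We use the following normal form. A *program* has a set of control states and s memory bits, initially zero. Two control states, *accept* and *reject*, are halting. Every other state q has an address i(q) ∈ {0, …, s−1}. In one step the prover supplies a bit y, and then a fair public coin e is tossed. If m is the bit at address i(q), a table maps (q, m, y, e) to a new state q′ and a new value m′ of that bit. The program always halts within $T_0$ steps.

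Let L ∈ EXP. Pad its inputs to exponential length, apply Theorem 1, and simulate access to the padding with a binary counter. The resulting verifier uses polynomial space and exponential time. Placing the input w and the head positions in the control gives a polynomial-size program, computable in polynomial time, with $T_0\le 2^{\mathrm{poly}(|w|)}$. If w ∈ L, some prover is always accepted. Otherwise every prover is rejected with probability at least 1/2. For L ∈ PSPACE we may take $T_0$ polynomial.

## 3 Path Planning to a Confidence Threshold

### 3.1 Problem Definition

We use the notation $\mathcal I=(X,d,H,\rho,O,\mathcal Z,r)$ of Lim et al. The robot starts at r, and d is a metric on X ∪ {r}. The true hypothesis h ∈ H is drawn from ρ. A reading at x ∈ X returns o ∈ O with probability $Z_x(h,o)$, independently of other readings given h. All numbers are rational, and N is the length of the input.

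There are two sensing models.

- In *repeated sensing*, a location may be read any number of times. We assume that every two hypotheses have different observation distributions at some location.
- In *single sensing*, each location yields one reading, as in the observation-vector reduction behind Noisy RAId. We assume that some location reveals the true hypothesis, so that the task is feasible.

The robot pays for distance traveled, plus one unit per reading. Without this charge, repeated readings at one location would be free.

Fix a rational γ ∈ (1/2, 1) and put κ = γ/(1−γ) > 1. A posterior b is *γ-confident* if $\max_h b(h)\ge\gamma$. A *γ-policy* chooses locations adaptively until it first reaches such a posterior, which it must do almost surely.

**Problem 1.** *Given $\mathcal I$, find a γ-policy π of small expected cost C(π). The infimum of these costs is $\mathrm{OPT}_\gamma$.*

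Randomized policies are mixtures of deterministic ones, so it suffices to prove cost lower bounds for the latter. A *planner* computes the next location from $\mathcal I$ and the history. Its running time is measured in their combined length.

Fix σ ∈ (0, 1) and write $F=2^{N^{1-\sigma}}$. The *gap problem* is, given $\mathcal I$ and a number B, to distinguish $\mathrm{OPT}_\gamma\le B$ from $\mathrm{OPT}_\gamma>FB$. Implicit constants may depend on the fixed parameters.

**Example.** Let γ = 0.9. The posterior (0.9, 0.05, 0.05) is confident. Had the robot also tested the first hypothesis with a perfect sensor, it would hold (0, 0.5, 0.5) with probability 0.1. If only a remote location separates the last two hypotheses, that extra test would be very expensive. □

### 3.2 Counter Games

A *counter game* has positive integer parameters A and T, an integer counter c that starts at 0, and a list of moves. Move j has a *guard* $[\alpha_j,\beta_j]\subseteq[0,A)$ with integer endpoints. It is either *final* or has two integer increments $\Delta_{j,0},\Delta_{j,1}\in[-A,A]$, with positive probabilities $\omega_{j,0},\omega_{j,1}$ that sum to 1.

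In each turn the player must choose a move. If c is outside its guard, the choice is a *foul* and the game ends. A legal final move wins. Any other legal move adds a random increment to c, and the player sees the outcome. A deterministic move is one with two equal increments.

**Lemma 1.** *Let L ∈ EXP. From w one can construct, in polynomial time, a counter game with the following properties.*

*(a) If w ∈ L, some strategy always wins within T moves.*

*(b) If w ∉ L, every strategy fouls within T moves with probability at least 1/(8T).*

*One can also construct a game with two designated opening moves, "yes" and "no". The conclusion of (a) holds with the opening that correctly answers whether w ∈ L, and that of (b) holds with any other opening. If L ∈ PSPACE, then T is polynomial in |w|.*

*Proof.* Take the program for w from Section 2.2. The game has three kinds of *modes*:

- control states q;
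- pairs (q, m), with q nonhalting and m a bit;
- triples (i, m, k), with m a bit and 0 ≤ i < k ≤ s.

Number the modes consecutively, giving the initial state number 0. Mode number z and memory content $M\in[0,2^s)$ are represented by $c=z2^s+M$. Let A be $2^s$ times the number of modes. Each mode occupies an interval, and a prescribed change of mode is a fixed increment. Unless stated otherwise, a move's guard is the whole interval of its mode.

Put $\xi=1/(2T_0)$. The moves are as follows.

- *Claim.* In a nonhalting mode q, there is a move for each bit m, which asserts that bit i(q) of M equals m. It leads to mode (q, m) with probability 1−ξ, and to mode (i(q), m, s) with probability ξ. The latter outcome is an *audit*.
- *Step.* In mode (q, m), there is a move for each prover bit y. Its outcome is a fair coin e. It changes the mode to q′ and adds $(m'-m)2^{i(q)}$, as the program's table dictates.
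- *Strip.* In mode (i, m, k) with k > i+1, there is a move for each bit a. Its guard requires $a2^{k-1}\le M<(a+1)2^{k-1}$. It subtracts $a2^{k-1}$ and leads to mode (i, m, k−1).
- *Finish.* Mode (i, m, i+1) has one final move, whose guard requires $m2^i\le M<(m+1)2^i$. Mode *accept* has a final move. Mode *reject* has no legal move.

An audit removes the high bits of M one at a time. Within s moves, it lets the player win if the claim was true and forces a foul otherwise. Set $T=2T_0+s+2$. True claims and the honest prover then give (a).

For (b), sample the fair coins and the audit coins independently in advance. Consider the play that would occur without audits, up to its first foul, false claim or win. Until then it follows a run of the program against some prover. With probability at least 1/2 over the fair coins, it therefore ends in a foul or a false claim, after at most $T_0$ claims. Given these coins, with probability at least $(1-\xi)^{T_0}\xi\ge\xi/2$, no earlier claim is audited and the false claim, if any, is audited. A foul thus occurs with probability at least ξ/4 ≥ 1/(8T).

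For the second game, construct the games for L and its complement on disjoint sets of modes, with a common s and $T_0$. Add a new initial mode whose two moves lead to their initial states. □

### 3.3 Construction

We store the counter in a posterior ratio v. Let $\varepsilon_0>0$ be a sufficiently small constant depending on γ, and choose a rational ε with

$$0<\varepsilon\le\frac{\varepsilon_0}{AT},\qquad \theta=\varepsilon^3 .$$

Write ⟨k⟩ for any number of the form $1+(k+O(\varepsilon_0))\varepsilon^2$. Then ⟨k⟩⟨l⟩ = ⟨k+l⟩ and 1/⟨k⟩ = ⟨−k⟩. We apply these rules only to boundedly many factors. Note that $\theta AT\le\varepsilon_0\varepsilon^2$.

Given an initial ratio $v_0$, define the following quantities for each move, omitting the index j:

$$v^-=v_0\bigl(1+\theta(\alpha-\tfrac12)\bigr),\qquad v^+=v_0\bigl(1+\theta(\beta+\tfrac12)\bigr).$$

For a final move, put p = g = 1. For any other move, put

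$$p=\frac1{2T},\qquad g=1-\theta\,\frac{1-p}{p}\,(\omega_0\Delta_0+\omega_1\Delta_1).$$

The numbers $v^\pm/v_0$, g and $1+\theta\Delta_e$ are all ⟨0⟩.

The IPP instance has one location per move, and all distances are 1. There are three hypotheses. We describe a posterior b by $u=b(h_1)/b(h_3)$ and $v=b(h_2)/b(h_3)$. It is confident exactly when

$$u\ge\kappa(1+v),\quad\text{or}\quad v\ge\kappa(1+u),\quad\text{or}\quad \kappa(u+v)\le1. \tag{1}$$

The prior is given by $u_0=\kappa(1+\kappa)/2$ and $v_0=\kappa(1-\varepsilon^2)$. For each move, set

$$\lambda=\frac{\kappa}{v^-},\qquad t=\frac{u_0/\kappa+v^+(\lambda-g)}{1+v^+\lambda},\qquad \mu=\frac{g-(1-t)\lambda}{t}.$$

These definitions give the exact identities

$$(1-t)\lambda+t\mu=g,\qquad u_0/t=\kappa(1+v^+\mu). \tag{2}$$

They also give λ = ⟨1⟩ and $t=\frac12+O(\varepsilon^2)$. Since t(μ−1) = (g−1) − (1−t)(λ−1), we have μ = ⟨−1⟩.

**Table 2.** The observation probabilities at the location of a move. At a final move, the first column is zero.

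| | e ∈ {0, 1} | lo | hi |
|---|---|---|---|
| $h_1$ | $(1-p)\omega_e$ | 0 | $p$ |
| $h_2$ | $(1-p)\omega_e(1+\theta\Delta_e)$ | $p(1-t)\lambda$ | $pt\mu$ |
| $h_3$ | $(1-p)\omega_e$ | $p(1-t)$ | $pt$ |

The entries are nonnegative, and each row sums to 1 by (2) and the definition of g. The rows are distinct, as repeated sensing requires. Bayes' rule sends (u, v) to

$$\bigl(u,\;v(1+\theta\Delta_e)\bigr)\ \text{ on } e,\qquad (0,\;v\lambda)\ \text{ on lo},\qquad (u/t,\;v\mu)\ \text{ on hi}. \tag{3}$$

Observations 0 and 1 advance the game. Observations lo and hi check the two ends of the guard.

## 4 Analysis

We first show that v tracks the counter (Lemma 2). We then identify posteriors from which confidence is very costly (Lemma 3) and show that every foul risks reaching one (Lemma 4). After a simple upper bound, these give the main theorem.

**Lemma 2.** *Let c be the sum of at most T increments $\Delta^{(i)}$, and let $v=v_0\prod_i(1+\theta\Delta^{(i)})$. Then $v/v_0=\langle0\rangle$, and for every move:*

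- *if α ≤ c ≤ β, then $v^-\le v\le v^+$;*
- *if c < α, then $v\le(1-\theta/8)v^-$;*
- *if c > β, then $v>v^+$.*

*Proof.* Let S = θAT ≤ 1. In the expansion of the product, the terms of degree at least two have total absolute value at most

$$e^S-1-S\le S^2=\theta\,\varepsilon\,(\varepsilon AT)^2\le\theta/4 .$$

Hence $|v/v_0-1-\theta c|\le\theta/4$. The claims follow because c, α and β are integers and $v^-\le 2v_0$. □

Call a posterior a *trap* if u = 0 and 1 ≤ v ≤ κ(1−θ/8).

**Lemma 3.** *If $h_3$ is true, any policy started at a trap needs Ω(1/ε) readings in expectation to become confident.*

*Proof.* The ratio u remains 0. By (1), confidence first occurs at the time τ when v leaves (1/κ, κ).

Each reading multiplies v by the likelihood ratio of $h_2$ to $h_3$. Under $h_3$, this ratio has mean 1 and lies in $[1-2\varepsilon^2,1+2\varepsilon^2]$. Thus v is a martingale whose steps before τ have conditional variance at most $4\kappa^2\varepsilon^4$.

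Let f(v) = (κ−v)(v−1/κ). Each step lowers the expectation of f by exactly that variance. The function f is bounded on the stopped process and is nonpositive at τ. If Eτ is finite, optional stopping gives

$$4\kappa^2\varepsilon^4\,\mathrm E\tau\ \ge\ f(v)\ \ge\ \frac{\kappa\theta}{8}\Bigl(1-\frac1\kappa\Bigr),$$

where v is the value at the trap. Since $\theta=\varepsilon^3$, we get $\mathrm E\tau\ge(\kappa-1)/(32\kappa^2\varepsilon)$. □

After at most T observations, all in {0, 1}, the posterior has $u=u_0$ and v = κ⟨−1⟩. By (1) it is not confident, so a γ-policy must choose another location. Its choices on these histories define its *induced strategy* for the first T moves of the game.

**Lemma 4.** *If some strategy always wins within T moves, then $\mathrm{OPT}_\gamma\le2T$. If the strategy induced by a γ-policy π fouls within T moves with probability η, then $C(\pi)=\Omega(\eta/(\varepsilon T^2))$.*

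*Proof.* Follow a winning strategy for as long as the observations lie in {0, 1}. Each move is legal, so $v^-\le v\le v^+$. Observation lo gives u = 0 and vλ ≥ κ. Observation hi gives $u_0/t\ge\kappa(1+v\mu)$, by (2). Both posteriors are confident, and a final move produces one of them. The robot thus takes at most T readings, each at cost at most 2.

For the second claim, condition on $h_3$, which has prior probability Ω(1). A game history with k < T outcomes occurs with its game probability multiplied by $(1-1/(2T))^k\ge1/2$. So π chooses a foul with probability at least η/2. At every location, each of lo and hi has probability at least 1/(6T).

Suppose that the foul has c < α. Observation lo leads to $(0,\kappa v/v^-)$. By Lemma 2, the second coordinate is κ⟨0⟩ and is at most κ(1−θ/8). This is a trap.

Suppose instead that c > β. Observation hi leads to $(u_0/t,v\mu)$, where

$$u_0/t=\kappa(1+v^+\mu)<\kappa(1+v\mu),\qquad v\mu=\kappa\langle-2\rangle\in(1,\kappa).$$

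This posterior is not confident, so π takes another reading. Wherever it does so, observation lo leads to (0, κ⟨−1⟩). This is a trap because $\varepsilon^2/2\ge\theta/8$.

A trap is therefore reached with probability at least $\eta/(72T^2)$. Lemma 3 completes the proof. □

**Proposition 1.** *With repeated sensing, cycling through X is a $2^{O(N)}$-approximation. Moreover, $\mathrm{OPT}_\gamma$ can be approximated within a factor 2 in time $2^{\mathrm{poly}(N)}$.*

*Proof.* Let $\Phi(b)=\sum_{\{h,h'\}}\sqrt{b(h)b(h')}\le|H|$, where the sum is over pairs of distinct hypotheses. A reading at x multiplies the expectation of each term by

$$\sum_o\sqrt{Z_x(h,o)Z_x(h',o)}\ \le\ 1-\tfrac18\max_o\bigl(Z_x(h,o)-Z_x(h',o)\bigr)^2 .$$

A full cycle therefore multiplies EΦ by at most $1-2^{-O(N)}$. A posterior that is not confident has

$$\Phi^2\ge\tfrac12\Bigl(1-\sum_hb(h)^2\Bigr)\ge\tfrac12(1-\gamma).$$

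By Markov's inequality and a geometric sum, cycling has expected cost at most an integer $G=2^{O(N)}$, from every posterior and location. Unless the prior is already confident, $\mathrm{OPT}_\gamma\ge1$. This proves the first claim.

Now end every run after G readings, charging G more if it is not yet confident. Let V be the optimal value of this truncated problem. Then $V\ge\mathrm{OPT}_\gamma$, since the charge pays for cycling. Any γ-policy π incurs the charge with probability at most C(π)/G, so $V\le2\,\mathrm{OPT}_\gamma$.

A state of the truncated problem consists of the current location and the count of each location–observation pair. There are $2^{\mathrm{poly}(N)}$ states. Dynamic programming with unnormalized posteriors computes V using numbers of $2^{O(N)}$ bits. □

**Theorem 2.** *With repeated sensing, the gap problem is EXP-complete. Hardness holds with three hypotheses, four observations, unit distances, and a prior whose entries are bounded away from 0 and from γ. On these instances, no deterministic polynomial-time planner has approximation ratio $2^{N^{1-\sigma}}$.*

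*Proof.* Proposition 1 gives membership. For hardness, let L ∈ EXP and apply Lemma 1. Let R be a sufficiently large polynomial in |w| that bounds the length of the game, including A and T in binary. Take $\varepsilon=2^{-k}$ with $k=R^a$, for a fixed integer a > 1/σ. Then $\varepsilon\le\varepsilon_0/(AT)$.

The instance has O(R) probabilities of O(k) bits each, so $N=O(R^{a+1})$. Since (a+1)(1−σ) < a, we have $F\le2^{k/2}$ for large R.

If w ∈ L, Lemmas 1 and 4 give $\mathrm{OPT}_\gamma\le2T$. Otherwise they give $\mathrm{OPT}_\gamma=\Omega(2^k/T^3)$. The ratio of these bounds is $2^{k-O(R)}>F$. The prior is proportional to $(u_0,v_0,1)$. Its largest entry is $\kappa/(\kappa+2)+O(\varepsilon^2)$, whereas γ = κ/(κ+1).

For planners, use the second game of Lemma 1. Its optimum is always at most 2T, and a policy with any opening but the correct one costs more than 2TF. The first location chosen by an F-approximate planner therefore decides whether w ∈ L. A polynomial-time planner would give P = EXP, contradicting the time hierarchy theorem. □

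The winning strategies never use the same move twice in a row, since each nonfinal move changes the mode. Hardness thus also holds for travel cost alone, if the robot must change location between readings.

With repeated sensing and such priors, the third hypothesis is necessary.

**Proposition 2.** *With repeated sensing, two hypotheses and $m=\max_h\rho(h)<\gamma$, there is a polynomial-time O(1/(γ−m))-approximation.*

*Proof.* Here $\Phi(b)=\sqrt{b(h_1)b(h_2)}\le1/2$, and confidence means $\Phi\le\phi:=\sqrt{\gamma(1-\gamma)}$. Put

$$I_x=1-\sum_o\sqrt{Z_x(h_1,o)Z_x(h_2,o)},\qquad M_x=d(r,x)+1/I_x,\qquad M=\min_xM_x .$$

A reading at x lowers Φ by $I_x\Phi$ in expectation. Going to x and staying there takes at most $1/(2\phi I_x)$ readings in expectation, and so costs at most $M_x/(2\phi)$. In polynomial time we can find x with $M_x\le2M$.

Now take any γ-policy, of cost C. Call x *far* if d(r, x) ≥ M/2. All other locations have $I_x\le2/M$. Interrupt the policy just before its first far reading. This happens with probability at most 2C/M, so at interruption or termination EΦ ≤ φ + C/M.

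Each earlier reading lowers Φ by at most 1/M in expectation, so also EΦ ≥ Φ(ρ) − C/M. Hence C ≥ M(Φ(ρ)−φ)/2. Finally,

$$\Phi(\rho)-\phi\ \ge\ \Phi(\rho)^2-\phi^2=(\gamma-m)(\gamma+m-1)\ \ge\ (\gamma-m)(\gamma-\tfrac12).\qquad\square$$

## 5 Single Sensing

When each location can be read only once, the robot can run out of nearby sensors, and two hypotheses suffice. In this section and the next, a location $x_\infty$ reveals the true hypothesis. It lies at distance D from every other point, and all other distances are 1.

We use one common amplification step. Suppose that a reduction gives polynomial cost in its yes case. Suppose also that in its no case it forces a visit to $x_\infty$ with probability at least $2^{-R}$, where R is a polynomial independent of D. Increase R to bound the yes cost and the length of the instance without D. For $D=2^{R^a}$ we have $N=O(R^{a+1})$. As in Theorem 2, a fixed integer a > 1/σ then makes the gap exceed F.

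**Theorem 3.** *With single sensing, the gap problem is PSPACE-complete, even with two hypotheses and four observations. Unless P = PSPACE, no deterministic polynomial-time planner has ratio F on these instances.*

*Proof.* Policy trees have depth at most |X|. Depth-first evaluation with unnormalized posteriors computes $\mathrm{OPT}_\gamma$ in polynomial space.

For hardness, apply Lemma 1 to L ∈ PSPACE, so that T is polynomial. Create T locations for each move, n in total, and add $x_\infty$. Choose $\varepsilon=\varepsilon_0/(nAT)$, with $\varepsilon_0$ rational.

Keep only the hypotheses $h_2,h_3$ and their rows in Table 2, with the new parameters

$$v_0=1+\varepsilon^2,\qquad \lambda=\frac{\kappa}{v^-}=\kappa\langle-1\rangle,\qquad \mu=\frac1{\kappa v^+}=\frac{\langle-1\rangle}{\kappa},\qquad t=\frac{\lambda-g}{\lambda-\mu}.$$

Then (1−t)λ + tμ = g and $t=\gamma+O(\varepsilon^2)$, so the rows are distributions. Lemma 2 still applies. Confidence now means v ∉ (1/κ, κ).

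At a legal move, lo gives vλ ≥ κ and hi gives vμ ≤ 1/κ. A winning strategy, using a fresh copy for each move, therefore costs at most 2T.

Now let w ∉ L and condition on $h_3$. During the game v = ⟨1⟩, so the policy cannot stop. Extend its induced strategy arbitrarily wherever it visits $x_\infty$. As in Lemma 4, with probability at least 1/(16T) the policy visits $x_\infty$ or chooses a foul. After a foul, we exhibit observations that prevent confidence whichever nearby locations are chosen.

- If c < α, let the next two observations be lo and hi. The first gives $\kappa v/v^-\in(1,\kappa)$.
- If c > β, let them be hi and lo. The first gives $v/(\kappa v^+)\in(1/\kappa,1)$.

In both cases the second observation leaves v = ⟨−1⟩. From then on, let lo and hi alternate, starting with lo. They multiply v by κ and by 1/κ respectively, each with a further factor in $[1-2\varepsilon^2,1)$. Thus v is always P or κP for some

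$$P\in\bigl[(1-2\varepsilon^2)^n,\,1\bigr)\subset(1/\kappa,1).$$

The robot never becomes confident before it visits $x_\infty$.

We prescribed at most n observations, each of probability Ω(1/T). The visit therefore has probability at least $2^{-\mathrm{poly}(|w|)}$, and amplification gives the gap. The second game of Lemma 1 gives the statement about planners, as in Theorem 2. □

## 6 Relaxed Confidence

The preceding reductions use posteriors very close to γ. One might hope to escape them by letting the planner stop at a lower threshold γ′. The *relaxed gap problem* is to distinguish $\mathrm{OPT}_\gamma\le B$ from $\mathrm{OPT}_{\gamma'}>FB$. The next result covers, for instance, γ = 0.99 and γ′ = 0.51.

**Theorem 4.** *Fix 1/2 < γ′ ≤ γ. With single sensing and three hypotheses, the relaxed gap problem is PSPACE-complete.*

*Proof.* Since $\mathrm{OPT}_{\gamma'}\le\mathrm{OPT}_\gamma$, computing $\mathrm{OPT}_\gamma$ gives membership.

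For hardness, take a quantified CNF formula with variables $y_1,\dots,y_n$, in quantifier order. We define a game in which each move can be used only once and an adversary chooses among its increments. Assign distinct positions in $\{1,\dots,S_0\}$ to symbols $a_1,\dots,a_{n+1}$, to the literals and to the clauses. The *shadow* of position z is $z+S_0$. Put $S=2S_0$. Play starts at $a_1$, with the following moves.

- At $a_i$, for i ≤ n, play passes to one of the two literals of $y_i$. If $y_i$ is existential, there are two moves. If it is universal, there is one move with two increments.
- Each literal ℓ of $y_i$ has one move, with increment $a_{i+1}-\ell$. It is legal at ℓ and at the shadow of ℓ.
- At $a_{n+1}$, one move leads to a clause of the adversary's choice.
- At a clause, there is a move to the shadow of each of its literals.
- One final move is legal at the shadows of $a_2,\dots,a_{n+1}$.

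Interpret passing through ℓ as making ℓ false. Play can continue from the shadow of ℓ exactly when the move of ℓ is unused, that is, when ℓ is true. So the player can force a win exactly when the formula is true.

Create one location per move, and add $x_\infty$. Let K = ⌈κ⌉ and $\zeta=1/(6SK^{S+1})$. Position z is represented by the posterior proportional to $(1,1,K^{-z})$, which is not γ′-confident. The prior represents $a_1$. The location of a move has the following observations, given by their likelihoods under $(h_1,h_2,h_3)$:

- for each increment Δ of the move, one with likelihoods $\zeta\,(1,1,K^{-\Delta})$;
- for each position z at which the move is illegal, a *veto* with likelihoods $\zeta\,(0,1,K^z)$;
- three more, with likelihoods $(r_1,\zeta,\zeta)$, $(0,r_2,0)$ and $(0,0,r_3)$.

The $r_i$ make each distribution sum to 1, and each is at least 1/2.

Consider a legal move at position z′. An increment observation updates the position correctly. The veto for z gives weights $(0,1,K^{z-z'})$, which are γ-confident because z ≠ z′. The last three observations also give γ-confidence, since $r_1\ge2\kappa\zeta$. A true formula therefore gives $\mathrm{OPT}_\gamma\le2|X|$.

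If the formula is false, then against any policy some sequence of increments leads to $x_\infty$ or to an illegal move. After an illegal move at z, the veto for z gives weights (0, 1, 1). At every later nearby location, the observation with likelihoods $(r_1,\zeta,\zeta)$ preserves this tie. Each observation on this path has probability ζ under $h_2$, and $\rho(h_2)\ge1/3$. Every γ′-policy thus visits $x_\infty$ with probability at least $\zeta^{|X|}/3$. Amplification completes the proof. □

This reduction relies on rare observations. With more hypotheses, neither rare events nor noise are needed.

**Theorem 5.** *Fix 0 < γ′ ≤ γ. The relaxed gap problem is NP-hard for noiseless observations and polynomially bounded integer prior weights. In the no instances, every γ′-policy visits $x_\infty$ with probability Ω(1).*

*Proof.* We use the following result of Feige (1998), for 3CNF formulas with n variables that each occur in five clauses. For some constant ξ > 0, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least ξn clauses.

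Fix integers m > 1/γ′ and W ≥ 2κ/(γ′ξ). Create the following hypotheses:

- for each literal, m *decoys* of weight 1;
- for each variable, a *guardian* of weight κm;
- for each clause, m hypotheses of weight W;
- one hypothesis $h_0$ of weight κmn.

The total weight is O(n), and scaling by a constant makes the weights integers.

Besides $x_\infty$, there is a location for each literal ℓ. It reports ∗ for the decoys of ℓ and for the guardian of its variable. For a hypothesis of a clause containing ℓ, it reports that hypothesis's name. Otherwise it reports 0. Repeated readings are useless, so we may assume that policies avoid them.

If the formula is satisfiable, visit the n true literals. A name identifies a hypothesis. A ∗ leaves one guardian and m decoys, and the guardian has posterior γ. If all observations are 0, only $h_0$ and mn decoys remain, and $h_0$ has posterior γ. Thus $\mathrm{OPT}_\gamma\le2n$.

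In the other case, follow any γ′-policy under $h_0$. If it visits $x_\infty$, we are done, because $\rho(h_0)=\Omega(1)$. Otherwise it stops after observing 0 at a set Λ of literals.

Decoys and clause hypotheses survive in groups of m of equal weight, so none has posterior as large as γ′. No guardian outweighs $h_0$. Hence $h_0$ has posterior at least γ′, and the surviving weight is at most κmn/γ′. It follows that at most κn/(γ′W) ≤ ξn/2 clauses contain no literal of Λ.

Let e variables have both literals in Λ. Choose an assignment that makes all other literals of Λ true. It violates at most ξn/2 + 5e clauses, so e ≥ ξn/10.

For each of these e variables, consider the literal visited second. Its decoys produce the same observations as $h_0$ until that visit, and then produce ∗. The guardian was eliminated at the first literal, so exactly these m decoys remain. Only $x_\infty$ separates them. Such decoys have total weight em = Ω(n), so the visit has probability Ω(1). Amplification gives the gap. □

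A planner for these instances can be evaluated by running it on every hypothesis. Theorem 5 therefore also excludes deterministic polynomial-time planners with ratio F, unless P = NP. Noiseless IPP has a polylogarithmic approximation at γ = 1, and loses it at every fixed threshold in (1/2, 1).

## 7 Conclusion

The guarantee of RAId cannot be extended to general instances with the stopping rule of Noisy RAId. With repeated sensing and three hypotheses, the best deterministic polynomial-time ratio lies between $2^{N^{1-\sigma}}$, for every fixed σ > 0, and $2^{O(N)}$.

The lower bounds have three limitations. First, they require confidence at the end of every run, and say nothing about objectives that bound only the average probability of error. Second, the noisy instances use designed sensors, so they do not cover a fixed symmetric error rate. In particular, Theorem 2 uses exponentially precise likelihoods and policies with exponentially many readings. Third, we do not know whether repeated sensing stays hard when the number of hypotheses is constant and the threshold is relaxed by a constant. A positive theory of noisy IPP will need to restrict the instances or change the stopping criterion.
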